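# Learning to Coordinate over Perfect Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bounded-rational agents play a stag hunt game over a network and revise their actions by Log-Linear Learning, the probability that they all coordinate on the risk-dominant equilibrium depends on the network. Existing design rules prescribe the degrees. We ask who should be linked to whom when the links cannot be shared equally, and whether the answer depends on the agents' rationality. Fix a rational, non-integer average degree $d>3$, a rationality $\beta>0$ and a task difficulty $\theta\neq1/2$. We prove that, outside $o(N)$ of its $N$ agents, an optimal network is locally a tree in which the agents of one degree form a quasi-perfect error-correcting code. We then give an explicit set of average degrees, infinite in every interval $(K,K+1)$ with $K\ge3$, at which the description is exact: for large $N$, these agents form a completely regular code in every optimal network. At these degrees, one sequence of networks attains the optimum within a factor $1-o(1)$ for all $\beta>0$ and $\theta\ne1/2$. Such a universal design does not always exist. At $d=5.34$, every large network loses an exponential factor at a small or at a large rationality.

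## I. Introduction

Links can compensate for bounded rationality, because an agent with more neighbors has a stronger incentive to conform. Wang, Akyol and Vasconcelos [1] turned this observation into a design problem: given the numbers of agents and links, maximize the stationary probability that Log-Linear Learning (LLL) selects the risk-dominant action profile. They recommend making the degrees as equal as possible.

Most budgets do not divide evenly. At average degree $3\frac1{13}$, one agent in thirteen receives a fourth link, and the recommendation does not say where these agents belong. We show that, in every large optimal network with $\theta\neq1/2$, each agent is within two steps of exactly one of them. They form a perfect two-error-correcting code, whatever the rationality. This paper explains that structure and shows that independence from the rationality can fail at other budgets.

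### A. Related Literature

*1) Network Design for Log-Linear Learning:* LLL goes back to Blume [2]. For large networks, [1, Theorem 8 and Section VI-F] argues that near-regular graphs are optimal and that only the degree distribution matters. That argument replaces a moment generating function by a Gaussian one, which a central limit theorem does not justify at fixed $\beta$. We do not use it, and we find that the wiring changes the objective by an exponential factor. A mean-field design problem with two rationality levels is studied in [3].

*2) Extremal Graphs:* Among regular graphs, large girth asymptotically minimizes the ferromagnetic Ising free energy [4], [5]. There the limiting tree is unique, whereas here the problem is to find it. The closest result we know is due to Ben-Shimon, Eisner and Hoory [6], for a different objective. They determine the graphs of minimum spectral radius at $2K$ average degrees in $(K,K+1)$. Their minimizers are the radius-one members of the family in Theorem 2, which contains codes of every radius. Exchanging branches between two vertices is a familiar method for extremal trees [7]. We borrow the notion of universal optimality from [8].

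*3) The Bethe Approximation:* We use the tree recursion and boundary comparison of Dembo and Montanari [9]. We also use the loop series [10], whose positivity for aligned ferromagnets was observed in [11], in the form given in [12]. The connection with random graph covers is due to Vontobel [13] and was refined by Mori [14]. That the positive fixed point maximizes the Bethe functional is known [15]. We prove the versions we need.

### B. Our Contributions

All results assume a fixed rational non-integer $d>3$, fixed $\beta>0$ and $\theta\ne1/2$, and $N\to\infty$.

- Every network within a factor $e^{-o(N)}$ of the optimum looks, around almost every agent, like a tree organized around a quasi-perfect code. The parameters of the code depend only on $d$ (Theorem 1).
- At the *perfect* budgets of Definition 1, optimal networks have the code structure with no exceptional agents. We determine the optimum within a factor $1-o(1)$ and attain it with networks that do not depend on $\beta$ or $\theta$ (Theorem 2).
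- At $d=5.34$, no network is near-optimal for all rationalities (Theorem 3).

### C. Notation

The degree of $v$ is $d_v$, and $\operatorname{diam}X=\max X-\min X$. Rooted graphs converge if their balls of each fixed radius eventually agree. A *local limit* of a graph sequence is a subsequential limit in distribution of the graph seen from a uniform root [16]. The *density* of a locally defined vertex set is the probability that it contains the root. An *$n$-lift* of a multigraph replaces each vertex by $n$ copies and each edge by a bijection between the copies of its endpoints.

### D. Organization

Section II defines the problem and the codes. Section III turns optimality into a stability condition on trees, and Section IV derives the codes from it. Sections V and VI treat the perfect budgets and the dependence on rationality. Section VII concludes.

## II. Problem Setup

### A. The design problem

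On a graph $G=(V,E)$, agent $v$ plays $a_v\in\{0,1\}$ and receives $a_v\sum_{u\sim v}(a_u-\theta)$. The stationary law of LLL with rationality $\beta$ is proportional to $\exp\big(\beta\sum_{uv\in E}(a_ua_v-\theta a_u-\theta a_v)\big)$ [1]. The risk-dominant profile $a^\star$ is all ones if $\theta<1/2$ and all zeros if $\theta>1/2$.

Put $s_v=1$ if $a_v=a_v^\star$ and $s_v=-1$ otherwise. Define
$$J=\frac\beta4,\qquad B=\frac{\beta|1-2\theta|}4>0,\qquad \psi(s,s')=e^{Jss'+B(s+s')}.$$
The stationary probability of $a^\star$ is
$$\mu_G=\frac{e^{(J+2B)|E|}}{Z(G)},\qquad Z(G)=\sum_{s\in\{\pm1\}^V}\prod_{uv\in E}\psi(s_u,s_v).\tag{1}$$

Fix a rational non-integer $d>3$. We only consider *admissible* $N$, those for which $dN/2$ is an integer. They are the multiples of some $N_0$. An *optimal network* maximizes $\mu_G$ over connected simple graphs with $N$ vertices and average degree $d$. We write $\mu_N^\star$ for the maximum.

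Let
$$\varphi=\inf_G\frac{\log Z(G)}{|V(G)|},\tag{2}$$
where the infimum is over all simple graphs of average degree $d$, connected or not. A sequence $G_N$ of such graphs, indexed by an infinite set of sizes, is *efficient* if $\log Z(G_N)=N\varphi+o(N)$. Since $\log Z$ is additive over disjoint unions, Fekete's lemma gives an efficient sequence defined for all large admissible $N$.

### B. Layered networks

Let $K=\lfloor d\rfloor$ and $\rho=d-K$. Define
$$(k_0,k,\nu)=\begin{cases}(K+1,\;K,\;1/\rho)&\text{if }\rho\le K/(2K+1),\\ (K,\;K+1,\;1/(1-\rho))&\text{otherwise.}\end{cases}$$
In a graph with degrees $K,K+1$ and average degree $d$, one vertex in $\nu$ has degree $k_0$. These vertices hold at most half of the edge ends.

Let $M_r=1+k_0\sum_{0\le i<r}(k-1)^i$. Define $R\ge1$ and $\alpha\ge1$ by
$$M_{R-1}<\nu\le M_R,\qquad \alpha=\frac{M_R-M_{R-1}}{\nu-M_{R-1}}.\tag{3}$$

Given a vertex set $C$, let $V_i$ be the set of vertices at distance $i$ from $C$. A *parent* of $v\in V_i$ is a neighbor in $V_{i-1}$.

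**Definition 1.** A finite or infinite graph with degrees $k_0$ and $k$ is *$d$-layered* if the following hold for the set $C$ of vertices of degree $k_0$.

1. The layers $V_0,\dots,V_R$ cover the graph.
2. The layers $V_0,\dots,V_{R-2}$ are independent sets, and each vertex of $V_1,\dots,V_{R-1}$ has exactly one parent.
3. If $\alpha\le k$, then $V_{R-1}$ is independent and each vertex of $V_R$ has $\lfloor\alpha\rfloor$ or $\lceil\alpha\rceil$ parents. If $\alpha>k$, then $V_R$ is independent.

The budget $d$ is *perfect* if $\alpha\in\{1,\dots,k\}$.

**Remark 1 (Coding interpretation).** In a layered graph, the balls of radius $R-1$ around $C$ are disjoint and those of radius $R$ cover the graph. Thus $C$ is a quasi-perfect code. At a perfect budget, the number of neighbors that a vertex has in each layer depends only on its own layer, so $C$ is completely regular. If $\alpha=1$, the balls of radius $R$ partition the graph and $C$ is a perfect code. The budgets $3\frac15$, $3\frac1{13}$ and $3\frac1{29}$ give perfect codes of radii $1$, $2$ and $3$.

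## III. Messages and Rewiring

### A. The Bethe approximation

Define
$$f(x)=B+\operatorname{artanh}\big(\tanh J\,\tanh(x+B)\big),\qquad f'(x)=\frac{\sinh2J}{\cosh2J+\cosh2(x+B)}.\tag{4}$$
Then $\sum_se^{xs}\psi(s,s')\propto e^{f(x)s'}$. On $[0,\infty)$, the function $f$ is increasing and concave, with values in $(B,B+J)$. Hence $f'(x)<f(x)/x$, and $x/f(x)$ is strictly increasing.

*Messages* $h$ and *cavity fields* $x$ on directed edges are defined by
$$h_{u\to v}=f(x_{u\to v}),\qquad x_{u\to v}=H_u-h_{v\to u},\qquad H_u=\sum_{w\sim u}h_{w\to u}.\tag{5}$$

**Lemma 1.** *On a multigraph of bounded degree, (5) has a unique solution with positive messages. Iteration from any messages in $[B,B+J]$ converges to it at a uniform geometric rate.*

*Proof.* In the variables $\log h$, the Jacobian of the iteration is nonnegative with row sums $xf'(x)/f(x)$. This continuous function is less than $1$ and vanishes at $0$ and $\infty$. The iteration is therefore a contraction in the supremum norm. ∎

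In particular, messages are continuous functions of the rooted graph and are preserved by lifts. For finite $G$, put
$$Z_{\rm B}(G)=\prod_v2\cosh H_v\prod_{uv\in E}\frac{\sum_{s,s'}\psi(s,s')e^{x_{u\to v}s+x_{v\to u}s'}}{4\cosh H_u\cosh H_v},\qquad Y(G)=\frac{Z(G)}{Z_{\rm B}(G)}.$$

**Lemma 2 ([10]–[12]).** *We have $Y(G)\ge1$. If $G$ has degrees at most $D$ and contains $m$ vertex-disjoint cycles of length at most $L$, then $Y(G)\ge(1+\lambda^L)^m$, where $\lambda>0$ depends only on $D,J,B$.*

*Proof.* Consider the laws $\pi_v(s)\propto e^{H_vs}$ and $\pi_{uv}(s,s')\propto\psi(s,s')e^{x_{u\to v}s+x_{v\to u}s'}$. By (5), $\pi_{uv}$ has marginals $\pi_u,\pi_v$, and
$$\prod_{uv}\psi(s_u,s_v)=Z_{\rm B}\prod_v\pi_v\prod_{uv}\frac{\pi_{uv}}{\pi_u\pi_v}.$$
Let $\xi_v=\sinh H_v-s_v\cosh H_v$. Under $\pi_v$,
$$\mathbb E\,\xi_v^i=\frac{e^{(i-1)H_v}+(-1)^ie^{-(i-1)H_v}}{2\cosh H_v}\ge0,$$
so $\xi_v$ has mean $0$ and variance $1$. Thus $\pi_{uv}=\pi_u\pi_v(1+\lambda_{uv}\xi_u\xi_v)$, where $\lambda_{uv}$ is the correlation coefficient of $\pi_{uv}$. It is positive, and bounded below when the degrees are bounded. Expanding gives
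$$Y(G)=\sum_{F\subseteq E}w(F),\qquad w(F)=\prod_{e\in F}\lambda_e\prod_v\mathbb E\,\xi_v^{\deg_F(v)}\ge0.\tag{6}$$
Keep only the unions of the given cycles. ∎

**Lemma 3.**

(a) *Every simple graph $G$ of average degree $d$ satisfies $\log Z_{\rm B}(G)\ge|V|\varphi$.*

(b) *A connected finite multigraph $Q$ of minimum degree at least $3$ has connected simple $n$-lifts $Q_n$, for all large $n$, such that $Y(Q_n)\to1$ for every $\beta>0$ and $\theta\ne1/2$.*

*Proof.* See Appendix B. ∎

### B. Stable pairs

The *entries* of a vertex $v$ are its incoming messages, counted with multiplicity. They sum to $H_v$, and omitting one of them leaves a cavity field.

**Definition 2.** Two vertices $u,v$, possibly in different graphs, form a *stable pair* if $P-P'$ never lies strictly between $0$ and $H_u-H_v$. Here $P$ is the sum of any subset of the entries of $u$, and $P'$ is the sum of any subset of those of $v$.

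A *tree family* is a nonempty compact set of rooted trees of bounded degree that is closed under moving the root. We refer to its members as vertices. It is *stable* if every pair of its vertices is stable.

**Lemma 4.** *Let $G_N$ be simple graphs with $N$ vertices and average degree $d$, and let $\eta_N\to0$. Suppose that*
$$\log Z(G)\ge\log Z(G_N)-\eta_N|E(G)\triangle E(G_N)|\tag{7}$$
*for all simple $G$ with the same vertices and the same number of edges.*

(a) *The degrees of the graphs $G_N$ are bounded.*

(b) *If $(G_N,u_N)$ and $(G_N,v_N)$ converge to rooted trees and the distance between $u_N$ and $v_N$ tends to infinity, then the two roots form a stable pair.*

*Proof.* We use the correlation inequalities of Lemma 9.

(a) Suppose that $d_u\to\infty$ along a subsequence. At most $4d$ vertices have degree above $N/4$, so $u$ has a neighbor $w$ with $d_w\le N/4$. Let $\langle\cdot\rangle$ be the Gibbs expectation on $G_N-uw$. By Griffiths' inequalities, $\langle s_u\rangle\ge\tanh(B(d_u-1))\to1$.

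If all fields are multiplied by $t\ge0$, then $\langle s_w\rangle$ is concave in $t$ by the GHS inequality, and it vanishes at $t=0$. Its derivative at $t=1$ is therefore at most $1$. This gives $\sum_{v\ne w}\operatorname{Cov}(s_v,s_w)\le1/B$.

At least $N/4-1$ vertices have degree at most $2d$ and are neither equal nor adjacent to $w$ in $G_N$. One of them, $v$, has $\operatorname{Cov}(s_v,s_w)=O(1/N)$. Also $\langle s_v\rangle\le\tanh(2d(J+B))$. Write $\psi=c_0+c_1(s+s')+c_2ss'$, where $c_1,c_2>0$. Then
$$\langle\psi(s_u,s_w)\rangle-\langle\psi(s_v,s_w)\rangle\ge(c_1+c_2\langle s_w\rangle)(\langle s_u\rangle-\langle s_v\rangle)-O(1/N),$$
which is bounded away from zero. So replacing $uw$ by $vw$ lowers $\log Z$ by a constant, contrary to (7).

(b) Write $u=u_N$, $v=v_N$ and $G^\circ=G_N-u-v$. Consider, in the Gibbs law of $G^\circ$, the spins of the former neighbors of $u$ and $v$. Their joint moments decrease if we delete all edges outside the radius-$L$ balls around $u$ and $v$. They increase if we freeze the boundaries of these balls to $+1$.

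For large $N$ the balls are disjoint trees, so in both comparisons these spins are independent. By Lemma 1, their fields approach the cavity fields as $L\to\infty$. Consequently
$$Z(G_N)/Z(G^\circ)\to c\,\cosh H_u\cosh H_v,$$
with a constant $c>0$ that does not depend on how the neighbors are divided between $u$ and $v$.

Move neighbors with total message $P$ from $u$ to $v$, and neighbors with total message $P'$ from $v$ to $u$. The limit becomes $c\cosh(H_u-\delta)\cosh(H_v+\delta)$, where $\delta=P-P'$. This is strictly smaller if $\delta$ lies strictly between $0$ and $H_u-H_v$, contrary to (7). ∎

**Lemma 5.** *An efficient sequence can be changed in $o(N)$ edges into an efficient sequence of bounded degree with the same local limits. Each local limit has mean degree $d$. Its support is a stable tree family containing a cavity field with $x>2f(x)$.*

*Proof.* We use Ekeland's penalization [17]. Choose $\eta_N>0$ with $\eta_N\to0$ and $\log Z(G_N)\le N(\varphi+\eta_N^2)$. Let $G'_N$ minimize $\log Z(G)+\eta_N|E(G)\triangle E(G_N)|$ over simple graphs with the same vertices and number of edges. Then $G_N'$ is efficient, satisfies (7), and differs from $G_N$ in at most $\eta_NN$ edges. It has bounded degree by Lemma 4(a), so the two sequences have the same local limits.

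By Lemma 3(a), $\log Y(G'_N)=o(N)$. By Lemma 2, there are $o(N)$ cycles of each length, so the support of a local limit is a tree family. Each ball occurring in it has positive density. Hence any two of its vertices can be approximated by distant vertices of $G_N'$, and Lemma 4(b) gives stability.

Finally, fix $2<c<d-1$. Suppose an edge $uv$ with messages $h=h_{u\to v}$ and $h'=h_{v\to u}$ satisfies $x\le cf(x)$ in both directions. By Cauchy–Schwarz,
$$\frac h{H_v}+\frac{h'}{H_u}\ge\frac h{h+ch'}+\frac{h'}{h'+ch}\ge\frac2{1+c}.$$
Summed over all edges, the left side is at most $N$. So at least $(d-1-c)N/2$ edges carry a cavity field with $x>cf(x)$, and the limit has one with $x\ge cf(x)$. ∎

## IV. From Stability to Codes

Let $u,v$ be a stable pair. Match their entries in any way, padding with zeros if the degrees differ. A *difference* is an entry of $u$ minus its partner. For $\omega\ge0$ we have three rules.

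- **(S1)** If an entry $e$ of $u$ exceeds $e'$, where $e'$ is zero or an entry of $v$, then $H_u-e\le H_v-e'$.
- **(S2)** If all differences are at most $\omega$, then $H_u-H_v\le\omega$.
- **(S3)** If two differences are positive and all are at least $-\omega$, then $H_u-H_v\le\omega$.

Rule (S1) is a case of the definition, and it implies (S2). For (S3), suppose that $\Delta=H_u-H_v>\omega$. Start with one positive difference, which is at least $\Delta$ by (S1), and add the nonpositive differences one at a time. The final sum is below $\Delta$. The first partial sum below $\Delta$ is at least $\Delta-\omega>0$, contrary to stability.

All extrema in this section are attained, by compactness.

### A. The two degree classes

**Lemma 6.** *Let a stable tree family have minimum degree $\kappa+1$ and a cavity field with $x>2f(x)$. Then:*

(a) *$\kappa\ge2$, and $f'<1/\kappa$ on the interval spanned by the cavity fields.*

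(b) *Every vertex has degree $\kappa+1$ (light) or $\kappa+2$ (heavy).*

(c) *Messages sent by heavy vertices exceed those sent by light vertices, and one of the two classes is independent.*

*Proof.* Let $x_\pm$ be the extreme cavity fields, $h_\pm=f(x_\pm)$ and $\omega=h_+-h_-$. By (S1), every vertex $v$ has $H_v\ge x_+>2h_+$, so $\kappa\ge2$. Since $x_-\ge\kappa h_-$, we have $f'(x_-)<h_-/x_-\le1/\kappa$. This proves (a).

We next show that
$$h_->\kappa\omega.\tag{8}$$
We may assume $\omega>0$. Then $x_+-x_->2\omega$. If $x_+$ and $x_-$ occur at $u$ and $v$, it follows that $H_u-H_v>\omega$. By (S1), no entry of $u$ exceeds an entry of $v$. Hence $d_u>d_v$, and (S3) gives $d_u=d_v+1$. Therefore
$$\frac{h_+}{h_-}<\frac{x_+}{x_-}\le\frac{d_v}{d_v-1}\le\frac{\kappa+1}{\kappa},$$
which is (8).

If $d_y\ge\kappa+3$ and $d_z=\kappa+1$, then $H_y-H_z\ge2h_--(\kappa+1)\omega>\omega$, contrary to (S3). This proves (b).

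By (8), $(\kappa+1)h_->\kappa h_+$. So heavy vertices have larger cavity fields, and send larger messages, than light ones. A heavy–heavy edge together with a light–light edge would violate (S1). ∎

### B. Adding one layer

Assume the hypotheses of Lemma 6 and that both degrees occur. Let $C$ be an independent degree class, and let $\ell$ be the degree outside $C$. Note that $\kappa\ge\max(2,\ell/2)$.

If $C$ is the light class, negate all messages and cavity fields. This preserves stability. It also preserves the fact that a message is a strictly increasing function of its cavity field, with slope below $1/\kappa$. In both cases the following property holds for $r=1$.

**(P$_r$)** The layers $V_0,\dots,V_{r-1}$ are independent, and each vertex of $V_1,\dots,V_{r-1}$ has one parent. If $W$ is the set of remaining vertices, every message from $V_{r-1}$ to $W$ exceeds every message from $W$ to $W$.

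Assume (P$_r$). Call an entry of $w\in W$ *high* if it comes from $V_{r-1}$, and *low* otherwise. Let $j(w)$ be the number of high entries of $w$. Let $p$ and $q$ be the diameters of the sets of high and low entries, with $q=0$ if there are no low entries. Let $X_{\rm hi}$ and $X_{\rm lo}$ be the sets of cavity fields at $W$ obtained by omitting a high or a low entry, respectively.

We claim that
$$\operatorname{diam}X_{\rm hi}>\kappa p\ \text{ if }p>0,\qquad \operatorname{diam}X_{\rm lo}>\kappa q\ \text{ if }q>0.\tag{9}$$
The second inequality holds because the low entries are the messages generated by $X_{\rm lo}$.

For the first, divide the messages between consecutive layers among $V_0,\dots,V_r$ into classes by source and target layer. Let $\omega\ge p$ be the largest diameter of a class. For $i<r$, all vertices of $V_i$ have the same number of entries from each class, so their totals differ by at most $\omega$ by (S2). Their cavity fields toward a given layer then differ by at most $2\omega$, and the resulting messages by less than $\omega$. Hence $\omega$ is attained by the class $V_r\to V_{r-1}$, which is generated by $X_{\rm hi}$. This proves (9).

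**Lemma 7 (Balance).** *Under (P$_r$), any two values of $j$ on $W$ differ by at most one.*

*Proof.* We may assume that low entries exist. We use only stability, (9), and the fact that high entries exceed low ones. These facts survive negating all entries and interchanging "high" and "low". So assume $p\ge q$.

Suppose that $j(y)\ge j(z)+2$. Match two chosen high entries of $y$ to two chosen low entries of $z$. Match the rest so that no low entry of $y$ meets a high entry of $z$. These other $\ell-2$ differences are at least $-p$, and they split into two groups of size at most $\kappa-1$. Add one chosen difference to each group. Stability forbids both groups from having positive sums. Therefore:

$(*)$ One of the two chosen differences is at most $(\kappa-1)p$. If $j(z)=0$, one of them is at most $(\kappa-1)q$.

This settles the case $p=0$, so let $p>0$. Let $\bar x=H_u-e_u$ and $H_v-e_v$ be the maximum and minimum of $X_{\rm hi}$, where $e_u,e_v$ are high entries. By (9), $H_u-H_v>p$. By (S2) and (S3), every $y\in W$ satisfies
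$$H_y-H_v>p\ \Longrightarrow\ j(y)=j(v)+1.\tag{10}$$
In particular, $j(u)=j(v)+1\ge2$.

By (S1), no entry of $u$ exceeds an entry of $v$ of the same kind. Let $e$ be a high entry of $u$ other than $e_u$, and let $b$ be a low entry of $v$. Removing $e_u,e_v,e,b$ and matching the rest by kind gives
$$e-b\ge(H_u-e_u)-(H_v-e_v)>\kappa p.$$
So every high entry in the family exceeds every low entry of $v$ by more than $(\kappa-1)p$. By $(*)$, no vertex has $j\ge j(v)+2$.

Likewise, each such $e$ exceeds every low entry in the family by more than $(\kappa-1)p$. If $j(u)\ge3$, there are two choices of $e$, and $(*)$ shows that no vertex has $j\le j(u)-2$.

It remains to exclude a vertex with $j=0$ when $j(u)=2$. Suppose there is one, and let $b_-$ be the least low entry. By $(*)$, every $y$ with $j(y)=2$ has a high entry at most $b_-+\kappa q$. Hence $q>0$, and
$$j(y)=2\ \Longrightarrow\ H_y\le\bar x+b_-+\kappa q.\tag{11}$$
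By (S1), $\min X_{\rm lo}\ge\bar x$. So (9) gives a vertex $y\in W$ with $H_y>\bar x+\kappa q+b_-\ge H_u$. Then $j(y)=2$ by (10), contrary to (11). ∎

**Lemma 8 (Separation).** *Assume (P$_r$) and that $W'=\{w\in W:j(w)=0\}$ is nonempty. Then each vertex of $V_r$ has one parent. Moreover, every message from $V_r$ to $W$ exceeds every message sent by $W'$.*

*Proof.* The first statement follows from Lemma 7. The second is immediate if $q=0$, so let $q>0$. Subtract a constant from all entries at $W$ so that the low entries lie in $[0,q]$.

We first note that $p$ is at most the diameter of the low entries at $V_r$. Otherwise (S2) would make the totals on $V_r$ differ by at most $p$. This would give $\operatorname{diam}X_{\rm hi}\le2p$, contrary to (9). In particular, $p\le q$.

Let $x^+$ and $x^-$ be the maximum and minimum of $X_{\rm lo}$, attained at $u$ and $v$. By (9),
$$x^+-x^->2q,\tag{12}$$
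so $H_u-H_v>q$. By (S2), $u\in V_r$ and $v\in W'$. Let $a$ be the largest low entry of $u$ and $b$ the least entry of $v$. By (S1), $a\le b$.

For $y\in V_r$ with a low entry $e$, we have
$$H_y-e\ge x^+-\max(a+e,\,p).\tag{13}$$
This is clear if $H_u-H_y\le a$, since $H_u\ge x^+$. Otherwise, by (S1), no low entry of $u$ exceeds a low entry of $y$. Matching by kind then gives $x^+-(H_y-e)\le p$.

For $z\in W'$ with an entry $e$, (S2) gives $H_z\le H_v+q-b$. Since $H_v\le x^-+q$,
$$H_z-e\le x^-+2q-b-e.\tag{14}$$

If $e>b$ in (13), then (S1) gives $H_y-e\le H_v-b\le x^-+q-b$. Hence $x^+-x^-\le2q+a-b$, contrary to (12). So the low entries at $V_r$ lie in $[0,b]$, and $p\le b$.

If $e<a$ in (14), then (S1) gives $H_z-e\ge H_u-a\ge x^+-a$, which leads to the same contradiction. So all entries at $W'$ are at least $a$.

Thus the cavity fields in (13) are at least $x^+-a-b$, and those in (14) are at most $x^-+2q-a-b$. By (12), the former are strictly larger. ∎

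### C. The structure of efficient networks

**Proposition 1.** *Let a stable tree family contain the support of a local limit of an efficient sequence. Then its degrees are $K$ and $K+1$, and there are an independent degree class $C$ and an integer $R'\ge1$ such that:*

- *conditions 1 and 2 of Definition 1 hold with $R'$ in place of $R$;*
- *at least one of $V_{R'-1}$ and $V_{R'}$ is independent;*
- *the numbers of parents of the vertices of $V_{R'}$ differ by at most one.*

*A finite graph or local limit with mean degree $d$ and these properties is $d$-layered.*

*Proof.* Lemmas 5 and 6 give the degrees, the class $C$ and (P$_1$). Suppose that (P$_r$) holds. If $W'$ is empty, take $R'=r$ and apply Lemma 7. Otherwise Lemma 8 and (S1) show that $V_r$ and $W'$ cannot both contain an edge. If $W'$ is independent, take $R'=r+1$. If $V_r$ is independent, then (P$_{r+1}$) holds. The process stops, because in the local limit $C$ has positive density and (P$_r$) gives each of $V_0,\dots,V_{r-1}$ at least that density.

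For the last statement, note that an independent class holds at most half of the edge ends. If $C$ has degree $k$, the two classes therefore hold exactly half each, and both are independent. Then $R=1$, $\alpha=k$, and the graph is layered.

Now let $C$ have degree $k_0$. If $V_{R'}$ is empty, decrease $R'$ by one. Per vertex of $C$, the layers before $V_{R'}$ contain $M_{R'-1}$ vertices, so $V_{R'}$ contains $\nu-M_{R'-1}>0$. There are at most $M_{R'}-M_{R'-1}$ edges between the last two layers, with equality exactly when $V_{R'-1}$ is independent. Hence $R'=R$.

In the case of equality, the mean number of parents on $V_R$ is $\alpha$, so $\alpha\le k$. Otherwise $V_R$ is independent, and this mean is $k<\alpha$. Condition 3 follows in both cases. ∎

**Theorem 1.** *Fix a rational non-integer $d>3$, $\beta>0$ and $\theta\ne1/2$. Optimal networks form an efficient sequence. If simple graphs $G_N$ with $N$ vertices and average degree $d$ satisfy $\mu_{G_N}\ge e^{-o(N)}\mu_N^\star$, then for every $L$, all but $o(N)$ of their radius-$L$ balls are isomorphic to balls in $d$-layered trees.*

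*Proof.* By Lemma 5 and Proposition 1, every subsequence of an efficient sequence has a local limit, and this limit is supported on $d$-layered trees. So the conclusion holds for efficient sequences, and it remains to prove the first statement.

Take an efficient sequence defined for all large admissible $N$. Its local limits are infinite trees, so it has $o(N)$ components. Join them with $o(N)$ new edges, then delete equally many edges while preserving connectivity. Each operation changes $\log Z$ by at most $J+2B$. The resulting connected graphs are efficient, and hence so are the optimal networks. ∎

**Remark 2.** With high probability, a uniformly random graph with the near-regular degree sequence has linearly many edges inside each degree class. By Theorem 1, its coordination probability is at most $e^{-cN}\mu_N^\star$ for some $c>0$. The degree distribution therefore does not determine the performance of large networks.

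## V. Optimal Network Design at Perfect Budgets

Let $d$ be perfect. We first construct a $d$-layered multigraph $Q$ on $N_0$ vertices, counting neighbors with multiplicity.

The number $N_0/\nu$ is an integer because $\rho N_0$ is. Take that many trees of depth $R-1$ with $M_{R-1}$ vertices each, rooted at the vertices of $C$. By (3), their free edge ends can be attached to the remaining vertices, $\alpha$ to each. The edge ends left at those vertices are even in number, because $dN_0$ is even. Pair them arbitrarily.

Each component of $Q$ is layered and so has average degree $d$. By the minimality of $N_0$, $Q$ is connected. By Lemma 1 and Remark 1, the messages on any $d$-layered graph depend only on the layers of their endpoints and agree with those on $Q$. Computing $Z_{\rm B}(Q)$ thus requires solving (5) for at most $2R+1$ unknowns.

**Theorem 2.** *Let $d>3$ be a perfect budget.*

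(a) *For every $\beta>0$ and $\theta\ne1/2$,*
$$\mu_N^\star=(1-o(1))\,e^{(J+2B)dN/2}\,Z_{\rm B}(Q)^{-N/N_0}.$$

(b) *There is one sequence of connected simple $d$-layered graphs $G_N$, defined for all large admissible $N$, with $\mu_{G_N}/\mu^\star_N\to1$ for every $\beta>0$ and $\theta\neq1/2$.*

(c) *For every $\beta>0$ and $\theta\ne1/2$, all sufficiently large optimal networks are $d$-layered, and their girth tends to infinity.*

*Proof.* Take an efficient sequence of bounded degree. The quantity $\log Z_{\rm B}$ is a sum of continuous local terms, so Theorem 1 shows that $N^{-1}\log Z_{\rm B}$ converges to $N_0^{-1}\log Z_{\rm B}(Q)$. By Lemma 2, $\varphi\ge N_0^{-1}\log Z_{\rm B}(Q)$.

The lifts in Lemma 3(b) are layered and satisfy $Z(Q_n)=(1+o(1))Z_{\rm B}(Q)^n$. Hence $\varphi=N_0^{-1}\log Z_{\rm B}(Q)$. Together with (1) and (2), this proves (a) and (b).

For (c), choose any optimal networks $G_N$. By (a), $\log Z(G_N)=N\varphi+o(1)$. By (2), no graph with the same numbers of vertices and edges improves on this by more than $o(1)$. So (7) holds, and the degrees are bounded. Lemma 3(a) gives $Y(G_N)\to1$, and Lemma 2 then shows that the girth tends to infinity.

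Let $\mathcal T$ be the set of all subsequential limits of $(G_N,v_N)$, over all choices of roots. This is a tree family, and it records exceptional vertices as well as typical ones. Suppose that two of its vertices are approximated in $G_N$ and $G_{N'}$. The disjoint union of these graphs has $\log Z=(N+N')\varphi+o(1)$, so it also satisfies (7). Lemma 4(b), applied to the union, shows that $\mathcal T$ is stable.

Proposition 1 now applies to $\mathcal T$. Fix the class $C$, the radius $R'$, the independent layer and the two consecutive parent counts that it provides. Its conclusions are then conditions on balls of bounded radius. They hold at every vertex of $G_N$ for large $N$, since a sequence of violations would have a limit in $\mathcal T$. The last statement of Proposition 1 shows that $G_N$ is $d$-layered. ∎

## VI. Dependence on Rationality

The structure in Theorem 1 does not involve $\beta$. At budgets that are not perfect it leaves choices open, and these can depend on $\beta$.

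**Theorem 3.** *Let $d=5.34$ and $\theta\ne1/2$. If $\beta>0$ is sufficiently small and $\beta'$ is sufficiently large, there is $c>0$ with the following property. For all large admissible $N$, every simple graph with $N$ vertices and average degree $d$ has $\mu_G\le e^{-cN}\mu_N^\star$ at rationality $\beta$ or at rationality $\beta'$.*

*Proof.* Otherwise some sequence is efficient for both rationalities. The support of one of its local limits is then a family of layered trees that is stable for both.

Here $k_0=6$, $k=5$, $R=1$ and $\alpha=3+\frac1{11}$. The heavy vertices are independent. The light vertices form sets $U_3$ and $U_4$, according to their number of heavy neighbors. Normalize densities so that $U_4$ has density $1$. Then $U_3$ has density $10$, and the heavy class has density $17/3$.

*Slopes.* In this proof, asymptotic notation refers to the rationality tending to $0$ or to $\infty$, uniformly over the family. We claim that $f'\sim t_i$ on the interval spanned by the cavity fields at degree $i$, where

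- $t_5=t_6=J$ for small rationality;
- $t_5=e^{-6J-10B}$ and $t_6=e^{-8J-12B}$ for large rationality.

The first case is immediate from (4). In the second, $f(x)\ge B+\min(J,x+B)-1$ and $h_-\ge f(4h_-)$ give $h_-\ge J+B-1$. One more use of (5) shows that all messages are $J+B-o(1)$, and (4) gives the claim. In both cases, $t_6\le t_5=o(1)$ and $t_5^2=o(t_6)$.

*Messages from light vertices.* Let $\omega$ be the diameter of all messages. The messages sent by either degree class have diameter $o(\omega)$. So those from heavy vertices exceed those from light vertices by $(1+o(1))\omega$.

From now on, measure messages in units of $t_5\omega$. Two messages from light vertices, whose cavity fields contain $i$ and $i'$ entries from heavy vertices, differ by $i-i'+o(1)$. Hence messages from light vertices have diameter $O(1)$, and those from heavy vertices have diameter $O(t_6)$. It follows that the difference is $O(t_5)$ when $i=i'$. In particular, among messages to vertices of a given degree, those from $U_4$ exceed those from $U_3$ by $1+o(1)$.

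By stability, the numbers of $U_4$-neighbors of two heavy vertices differ by at most one. The same holds for two vertices of $U_3$. Since $4<17/3$ and $1<10$, some vertices of each kind have none, so all have at most one. Edges inside $U_3$ exist, so (S1) excludes edges inside $U_4$. Therefore the *plain* vertices, those of $U_3$ with no neighbor in $U_4$, have density $9$.

*Marks.* Call an entry of a vertex of $U_3$ *marked* if its sender is adjacent to $U_4$. A mark is heavy or light according to its sender. Heavy marks have density $4\cdot5=20$, and light marks have density $1$.

By the estimates above, a marked entry from a heavy vertex exceeds an unmarked one by $(1+o(1))t_6$. A marked entry from $U_3$ exceeds an unmarked one by $(1+o(1))t_5$. Entries of the same sort differ by $o(t_6)$.

*Large rationality.* Now $t_6=o(t_5)$. The plain vertices without a light mark have density at least $8$, and $3\cdot8>20$. So one of them, $z$, has an unmarked entry from a heavy vertex.

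Suppose that $y\in U_3$ has a mark and, in addition, a light mark or an entry from $U_4$. Match the first mark to an unmarked entry of $z$ from the same degree class. This difference is positive. The other differences sum to at least $(1+o(1))t_5-O(t_6)>0$, contrary to stability.

Thus only plain vertices have marks, and a vertex with a light mark has no other. The heavy marks, of density $20$, fall on the remaining plain vertices, of density $8$. So there is a plain vertex $y$ with three heavy marks and no light mark. There is also a plain vertex $y'$ whose only mark is light.

*Small rationality.* Now $t_5=t_6$, so $H_y-H_{y'}=(2+o(1))t_6$. A marked heavy entry of $y$ exceeds a heavy entry of $y'$ by $(1+o(1))t_6$. This contradicts stability. ∎

## VII. Conclusions and Future Work

When links cannot be shared equally, the agents of the exceptional degree should be spread apart like the words of a good code. For non-integer $d>3$ and $\theta\ne1/2$, this holds in every large optimal network, up to $o(N)$ agents. At the perfect budgets it holds exactly, and the designer needs to know neither the rationality nor the task difficulty. At some other budgets, knowing the rationality is worth an exponential factor.

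Several questions remain. We do not know whether the perfect budgets are the only non-integer ones with a universal design. Our proofs exclude $2<d<3$ and $\theta=1/2$. They also give no explicit bound on the size, depending on $d,\beta,\theta$, from which Theorem 2(c) applies.

## Appendix A: Auxiliary Results

**Lemma 9 (Griffiths and GHS inequalities [18], [19]).** *Consider a finite Ising model with nonnegative couplings and nonnegative fields $B_v$. Every moment $\langle\prod_{v\in S}s_v\rangle$ is nonnegative and is nondecreasing in each coupling and field. Moreover, $\partial^2\langle s_w\rangle/\partial B_u\partial B_v\le0$ for all $u,v,w$.*

The law underlying (1) is such a model, with $B_v=Bd_v$.

**Lemma 10 (Random lifts).** *Fix $L$ and a connected finite multigraph $Q$ of minimum degree at least $3$. In a uniformly random $n$-lift, classify the cycles of length at most $L$ by their projections to $Q$. The class counts converge jointly to independent Poisson variables. With probability tending to one, the lift is connected and no connected subgraph with at most $L$ edges has more edges than vertices.*

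The subgraph statements follow by the method of moments, as in [20]: a fixed graph with $v$ vertices, $e$ edges and a locally injective map to $Q$ has $(1+o(1))n^{v-e}$ expected embeddings over that map. Connectivity follows from Dixon's theorem [21], by which two random permutations act transitively with probability tending to one. Indeed, $Q$ has at least two edges outside a spanning tree.

## Appendix B: Proofs

### A. Proof of Lemma 3

Fix a finite multigraph $Q$ and the parameters. We first show that some $z>1$ satisfies
$$\mathbb E\sum_Fz^{|F|}w(F)=O(1)\tag{15}$$
in a uniformly random $n$-lift, with $w$ as in (6).

*The exponent.* The sum in (15) equals $\sum_s\prod_v\pi_v\prod_{uv}(1+z\lambda_{uv}\xi_u\xi_v)$. For $z$ near $1$, $\pi_e^z=\pi_u\pi_v(1+z\lambda_e\xi_u\xi_v)$ is a positive probability law with marginals $\pi_u,\pi_v$.

Classify spin configurations by their empirical laws $\tau_v$ and $\tau_e$ above each vertex and edge of $Q$. The expected number of configurations of type $\tau$ is
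$$\prod_v\binom n{n\tau_v}\prod_{e=uv}\binom n{n\tau_e}\binom n{n\tau_u}^{-1}\binom n{n\tau_v}^{-1}.$$
By Stirling's formula, type $\tau$ contributes at most $n^{O(1)}e^{n\Lambda_z(\tau)}$ to (15), where
$$\Lambda_z(\tau)=-\sum_vD(\tau_v\|\pi_v)-\sum_{e=uv}\big[D(\tau_e\|\pi_e^z)-D(\tau_u\|\pi_u)-D(\tau_v\|\pi_v)\big]$$
and $D$ is relative entropy. The types lie on a lattice of mesh of order $1/n$ in a polytope of dimension $\sigma=|V(Q)|+|E(Q)|$. On compact subsets of the interior, the prefactor is $O(n^{-\sigma/2})$.

*The maximizer at $z=1$.* Up to a constant, $\Lambda_1$ is the sum of the entropies of the $\tau_v$ and the edge terms $\mathbb E_{\tau_e}\log\psi-I(\tau_e)$, where $I$ is mutual information. Let $\Psi(m,m')$ be the maximum of an edge term when its marginals have means $m,m'$.

For interior means $m=\tanh H$ and $m'=\tanh H'$, the edge term is strictly concave in the remaining coordinate. Its maximizer is proportional to $\psi(s,s')e^{xs+ys'}$, where
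$$H=x+f(y),\qquad H'=y+f(x),\qquad \partial\Psi/\partial m=f(y).\tag{16}$$
Here $f$ is given by (4) on all of $\mathbb R$, where it is bounded and $0<f'<1$. So $\Psi$ is Lipschitz, and (16) gives $\partial^2\Psi/\partial m\,\partial m'>0$. Entropy has infinite slope at $\pm1$, so every maximizer of $\Lambda_1$ is interior. By (16), it solves (5) with real messages.

The function $\Psi-B(m+m')$ is supermodular and invariant under $(m,m')\mapsto(-m,-m')$. It therefore does not decrease when both means are replaced by their absolute values. Since $B>0$, every maximizer has $H_v\ge0$ for all $v$.

Suppose that some $h_{u\to v}\le0$, and choose one with $H_u$ minimal. Then $x_{u\to v}<0$, so some $h_{w\to u}<0$, and hence $x_{w\to u}<0$. As $H_w\ge0$, we get $h_{u\to w}>0>h_{w\to u}$, so $x_{u\to w}>x_{w\to u}$. Since $x-f(x)$ is increasing, (16) gives $H_w<H_u$, a contradiction. All messages are therefore positive, and Lemma 1 shows that $\pi$ is the unique maximizer.

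The Hessian at $\pi$ is negative definite. Indeed, after maximizing over the edge coordinates, a null vector would give a nonzero solution of the linearization of (5). The proof of Lemma 1 shows that this linearization is a contraction.

*Perturbation.* The difference $\Lambda_z-\Lambda_1$ is affine and tends to zero as $z\to1$. Also $\Lambda_z$ and its gradient vanish at $\pi^z$. So for some $z>1$ and $c>0$, we have $\Lambda_z(\tau)\le-c\|\tau-\pi^z\|^2$ throughout the polytope. Summing over types gives (15).

*Part (a).* Lifts of a simple graph $G$ are simple and have the same average degree. By (15), some $n$-lift has $Z=O(Z_{\rm B}(G)^n)$. Let $n\to\infty$ in (2).

*Part (b).* Let $\Theta$ be a compact set of parameters with $\beta>0$ and $\theta\ne1/2$. Put $\bar w(F)=\sup_\Theta w(F)$. A nonzero $w(F)$ is a product of at most $2|F|$ factors from a finite list of positive continuous functions of the parameters. So each parameter point, with its value of $z$ from (15), has a neighborhood on which $w(F)$ grows by a factor of at most $z^{|F|/2}$. A finite subcover gives constants $z>1$ and $A$ with
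$$\mathbb E\sum_Fz^{|F|}\bar w(F)\le A.$$

Fix $g\ge2$. By Lemma 10, the probability that the girth exceeds $g$ tends to some $p_g>0$. Choose $L>g$ with $Az^{g-L}<p_g/4$. By Markov's inequality, the sets with $|F|>L$ have total $\bar w$-weight at most $z^{-g}$, except with probability below $p_g/4$.

The cycles with length in $(g,L]$ have expected total $\bar w$-weight at most $Az^{-g}$, and their counts are asymptotically independent of the girth event. So for large $n$, with probability at least $p_g/2$, the girth exceeds $g$ and this weight is at most $3Az^{-g}$.

With probability tending to one, the lift is connected and every $F$ with $|F|\le L$ and nonzero weight is a disjoint union of cycles. Hence, for all large $n$, some connected simple lift satisfies
$$1\le Y\le\exp(3Az^{-g})+z^{-g}\qquad\text{throughout }\Theta.$$
The right side tends to $1$ as $g\to\infty$. A diagonal choice along compact sets exhausting the parameters completes the proof. ∎
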